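\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Inverse Reinforcement Learning in a Continuous State Space\\ with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Reinforcement Learning (IRL) asks for a reward under which a given policy is optimal. For a continuous state space whose unknown dynamics are described by $k$ orthonormal functions, Dexter, Bello and Honorio showed that $\Ocal(\beta^{-2}k^2\log(k/\delta))$ samples suffice, where $\beta$ is the margin of the problem and $\delta$ the failure probability. We determine the optimal rate under their hypotheses. Over the trigonometric basis, for a fixed number of actions and a fixed Lipschitz constant $\rho$, it is
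\[
\Theta\big(\beta^{-2}(\mu\log(\mu/\delta)+\log k)\big),\qquad \mu=\min\{k,\rho/\beta\}.
\]
Our algorithms work for every discount factor, whereas the earlier hypotheses require it to be below $1/2$. For densities with $r$ bounded derivatives, the optimal rate is $\Theta(\beta^{-2-1/r}\log\frac1{\beta\delta})$. At $r=3$ this lowers the known exponent from $3$ to $7/3$.
\end{abstract}

\section{Introduction}

Good behavior in a control task is often easier to exhibit than to score. Inverse Reinforcement Learning (IRL) therefore starts from the policy of an expert and looks for a reward that explains it \cite{ng}. A constant reward makes every policy optimal, so a useful answer should make the expert's action \emph{strictly} better than the alternatives. In a continuous state space this is a continuum of strict inequalities. When the dynamics are unknown, all of them must be secured from finitely many sampled transitions.

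Dexter, Bello and Honorio \cite{dbh} showed that this is possible by expanding the transition densities in an orthonormal basis. Their main theorem has three limitations. Its sample size is quadratic in the number $k$ of basis functions. It needs a contraction condition that forces the discount factor below $1/2$ whenever the basis contains a constant function. Finally, it has no accompanying lower bound.

We review the closest work. For finite state spaces, Komanduru and Honorio introduced the margin condition used here and proved upper \cite{kh19} and lower \cite{kh21} bounds. Metelli et al.\ \cite{metelli} studied estimation of the set of all feasible rewards. Lazzati et al.\ \cite{lazzati} estimate that set in finite-horizon linear MDPs with a known expert, using a number of episodes quadratic in the feature dimension. Kamoutsi et al.\ \cite{kamoutsi} allow continuous states and actions, and recover a cost for which the expert is approximately optimal from an initial distribution. Recent minimax results \cite{belomestny,sk} concern entropy-regularized IRL from demonstrations. For strict optimality at every point of a continuous state space, the bound of \cite{dbh} is the best we know of.

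\paragraph{Contributions.}
Let $A$ be the action set, $\beta$ the margin, $\rho$ the Lipschitz constant of \cite{dbh}, and $\mu=\min\{k,\rho/\beta\}$. Over the trigonometric basis, we improve the total number of samples in \cite[Theorem 6]{dbh}
\[
\text{from}\quad \Ocal\Big(\frac{|A|k^2}{\beta^2}\log\frac{|A|k}{\delta}\Big)
\quad\text{to}\quad
\Ocal\Big(\frac{|A|\lceil\mu\rceil}{\beta^2}\log\frac{|A|\lceil\mu\rceil}{\delta}+\frac{\log k}{\beta^2}\Big).
\]
The cost is thus nearly linear in $k$ up to $k=\rho/\beta$, and logarithmic in $k$ afterwards. Other bounded bases cost at most one more logarithmic factor. The contraction condition is removed, so every discount factor is allowed (Theorem \ref{thm:main}).

We prove a lower bound for adaptive algorithms that may output any bounded reward (Theorem \ref{thm:lower}). It matches the upper bound up to a constant unless $|A|$ or $\rho$ is superpolynomially large, and up to a logarithm otherwise. It also shows that algorithms that fix their queries in advance, as that of \cite{dbh} does, are suboptimal for large $k$. Finally, we find the exact rate for smooth densities (Theorem \ref{thm:fourier}) and extend both bounds to $d$ dimensions (Theorem \ref{thm:dim}).

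Several of our tools are borrowed. Fitting features to rollouts is standard; see, e.g., \cite{lsw}. Multiplicative weights over reward features appear in \cite{syed}. Algorithm \ref{alg:game} and its analysis are an instance of the game dynamics that Haghtalab et al.\ \cite{hjz} and Zhang et al.\ \cite{zhang} developed for learning from several distributions, with the Exp3-IX algorithm of Neu \cite{neu}. The lower bounds use hidden bumps, as in continuum-armed bandits \cite{kleinberg}, and the $\chi^2$ method for mixtures \cite{ingster}. A lower bound of similar shape appears in \cite{hjz}, but it concerns near-optimal solutions for unrelated distributions. Here any positive margin counts as success and the dynamics must be smooth, which calls for new constructions.

\section{Preliminaries}

We use the model of \cite{dbh}. The state space is $S=[-1,1]$, the action set $A$ is finite with $|A|\ge2$, and the discount factor is $\gamma\in(0,1)$. The expert always plays $a_1$. Put $A'=A\setminus\{a_1\}$ and $H=1/(1-\gamma)$. The transition densities $P_a(s'|s)$ act on bounded functions by $(P_ag)(s)=\int g(s')P_a(s'|s)\,ds'$.

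\textbf{Bellman optimality.} The \emph{margin} of a bounded measurable reward $R$ is
\[
\Gamma_R(s,a)=\Big((P_{a_1}-P_a)\sum_{t\ge0}\gamma^tP_{a_1}^tR\Big)(s).
\]
The expert's $Q$-function satisfies $Q(s,a_1)-Q(s,a)=\gamma\Gamma_R(s,a)$. We call $R$ \emph{correct} if $\Gamma_R>0$ on all of $S\times A'$.

\textbf{Sampling model.} One sample is a draw from $P_a(\cdot|s)$ at a pair $(s,a)$ chosen by the algorithm. The \emph{sample complexity} of a class is the least $n$ such that some algorithm, drawing at most $n$ samples in total, returns a correct reward with probability at least $1-\delta$ on each problem of the class. An algorithm is \emph{non-adaptive} if it chooses all its pairs, possibly at random, before it sees any sample.

\textbf{Infinite matrices.} Let $\phi_1,\phi_2,\dots$ be orthonormal on $S$ with $|\phi_i|\le1$; the analysis in \cite{dbh} also uses this bound. We assume that $P_a(s'|s)=\sum_{i,j}\phi_i(s')\Z^{(a)}_{ij}\phi_j(s)$, in the sense that
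\[
P_a\phi_i=\sum_j\Z^{(a)}_{ij}\phi_j\ \text{ pointwise},\qquad
\|\Z^{(a)}\|_\infty:=\sup_i\sum_j|\Z^{(a)}_{ij}|<\infty .
\]
The \emph{truncation error} $\eps_k$ is the maximum over $a$ of the norm of $\Z^{(a)}$ after its leading $k\times k$ block is set to zero. Write
\[
\T=\Z^{(a_1)},\qquad \Lambda=\sum_{t\ge0}\gamma^t\|\T^t\|_\infty,\qquad
f_i=\Gamma_{\phi_i},\qquad \F^{(a)}_{ij}=\int f_i(s,a)\phi_j(s)\,ds .
\]
Then $|f_i|\le2H$, and for $\alpha\in\ell_1$ the reward $\sum_i\alpha_i\phi_i$ has margin $\alpha^\top f$. If $\Lambda<\infty$, then $\F^{(a)}=\sum_t\gamma^t\T^t(\T-\Z^{(a)})$ and $f(s,a)=\F^{(a)}\phi(s)$, as in \cite{dbh}.

\begin{definition}[\cite{dbh,kh19}]
A problem is \emph{$\beta$-separable} if some $\bar\alpha$ with $\|\bar\alpha\|_1=1$ has $\bar\alpha^\top f\ge\beta>0$ on $S\times A'$. It is \emph{$\rho$-Lipschitz}, for $\rho>0$, if every $f_i(\cdot,a)$ is $\rho$-Lipschitz.
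\end{definition}

Separability implies $\beta\le2H$. The main theorem of \cite{dbh} assumes $\beta$-separability and, for a grid radius $c<\beta/\rho$,
\begin{equation}\label{eq:old}
\text{(i) }\|\F^{(a)}\phi'(s)\|_\infty<\rho,\qquad
\text{(ii) }\|\Z^{(a)}\|_\infty\le\Delta<\frac1{2\gamma},\qquad
\text{(iii) }\eps_k\le\frac{\beta-c\rho}{8}\Big(\frac12-\gamma\Delta\Big)^2 .
\end{equation}
Condition (i) is the differential form of the Lipschitz property. That theorem uses on the order of $(\beta-c\rho)^{-2}(\frac12-\gamma\Delta)^{-4}k^2\log(k|A|/\delta)$ samples for each action.

\textbf{Trigonometric basis.} This basis is $\phi_1=1/\sqrt2$, $\phi_{2j}=\sin(j\pi s)$, $\phi_{2j+1}=\cos(j\pi s)$. We often use Bernstein's inequality \cite{zygmund}: a trigonometric polynomial $g$ of degree at most $D$ satisfies
\begin{equation}\label{eq:bern}
\|g'\|_\infty\le\pi D\|g\|_\infty .
\end{equation}

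\paragraph{Truncation without contraction.}
Markov operators do not expand the supremum norm, whatever the size of $\|\Z^{(a)}\|_\infty$. This is what allows us to drop condition (ii). All proofs are deferred to the appendices.

\begin{lemma}\label{lem:trunc}
\begin{enumerate}
\item[(a)] If $\|P_a\phi_i\|_\infty\le\eps$ for all $a$, then $|f_i|\le2H\eps$. In particular, $|f_i|\le2H\eps_k$ for $i>k$.
\item[(b)] If $\Lambda<\infty$, then $|f_i(s,a)-\sum_{j\le k}\F^{(a)}_{ij}\phi_j(s)|\le2\Lambda\eps_k$ for all $i,s,a$.
\item[(c)] If $\|\T\|_\infty\le\Delta<1/\gamma$, then $\Lambda\le1/(1-\gamma\Delta)$. For every $\gamma$, if $\eps_k\le1/2$, then $\Lambda\le3H\sqrt k$.
\end{enumerate}
\end{lemma}

\section{Estimating the margins}

The algorithm of \cite{dbh} estimates each row of $\Z^{(a)}$ in $\ell_1$ and sums powers of the estimate. We sample the functions $f_i$ directly.

A \emph{probe} at $(s,a)$ first draws $\tau\ge0$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. It then simulates two paths from $s$. One begins with action $a_1$, the other begins with $a$, and both continue with $\tau$ steps of $a_1$. If they end at $s^+$ and $s^-$ respectively, the probe returns
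\[
Y=H\big(\phi_i(s^+)-\phi_i(s^-)\big)_{i\le k}.
\]

\begin{lemma}\label{lem:probe}
A probe satisfies $\E Y_i=f_i(s,a)$ and $|Y_i|\le2H$. With probability at least $1-e^{-n/4}$, a sequence of $n$ probes uses at most $6Hn$ samples.
\end{lemma}

Algorithm \ref{alg:est} projects probes onto $\ell$ basis functions with weights $\lambda_j$. We take $\ell=k$ and $\lambda_j=1$ everywhere except in Section \ref{sec:fourier}.

\begin{algorithm}[!ht]
\caption{\texttt{EstimateMargins}}\label{alg:est}
\begin{algorithmic}
\STATE \textbf{Input:} Integers $k,\ell,n$ and weights $\lambda\in[0,1]^\ell$.
\STATE 1. For each $a\in A'$, draw $s_1,\dots,s_n$ independently and uniformly from $S$, and take a probe $Y_t$ at $(s_t,a)$.
\STATE 2. Set $\widehat\F^{(a)}_{ij}=\frac2n\sum_{t}Y_{t,i}\,\phi_j(s_t)$ for $i\le k$, $j\le\ell$.
\STATE \textbf{Output:} $\widehat f_i(s,a)=\sum_{j\le\ell}\lambda_j\widehat\F^{(a)}_{ij}\phi_j(s)$ for $i\le k$.
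\end{algorithmic}
\end{algorithm}

The mean of the output is $\widetilde f_i(s,a)=\sum_{j\le\ell}\lambda_j\F^{(a)}_{ij}\phi_j(s)$. Let $S_G$ be the set of midpoints of a partition of $S$ into $G$ equal intervals. Every state lies within $1/G$ of $S_G$.

\begin{theorem}\label{thm:est}
Let $0<\eps\le H$, $U=\min\{G,2^\ell\}$ and
\[
n\ge\frac{88H^2\ell}{\eps^2}\log\frac{2k|A|U}{\delta}.
\]
With probability at least $1-\delta$, we have $|\widehat f_i-\widetilde f_i|\le\eps$ on $S_G\times A'$ for all $i\le k$. For the trigonometric basis, the same statement holds on all of $S\times A'$ with $U=4\ell$.
\end{theorem}

\section{The IRL algorithms}

We give one algorithm for small $k$ and one for large $k$. The first keeps the linear programming approach of \cite{dbh}.

\begin{algorithm}[!ht]
\caption{\texttt{ProjectionIRL}}\label{alg:lp}
\begin{algorithmic}
\STATE \textbf{Input:} Integers $k,\ell,n,G$ and weights $\lambda$.
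\STATE 1. Obtain $\widehat f$ from Algorithm \ref{alg:est}.
\STATE 2. By linear programming, find $\ah\in\mathbb R^k$ that maximizes $\min_{x\in S_G\times A'}\alpha^\top\widehat f(x)$ subject to $\|\alpha\|_1\le1$.
\STATE \textbf{Output:} $\widehat R=\sum_{i\le k}\ah_i\phi_i$.
\end{algorithmic}
\end{algorithm}

Its analysis uses one condition on the discarded rows and one on the discarded columns:
\[
\text{(R)}\quad |f_i|\le\beta/16\ \text{ for } i>k,\qquad\qquad
\text{(C)}\quad |f_i-\widetilde f_i|\le\beta/16\ \text{ for } i\le k .
\]

\begin{lemma}\label{lem:lp}
Assume $\beta$-separability, (R), (C), and $|\widehat f_i-\widetilde f_i|\le\beta/16$ on $S_G\times A'$ for $i\le k$. Suppose either that the problem is $\rho$-Lipschitz and $G\ge8\rho/\beta$, or that the basis is trigonometric and $G\ge40\ell H/\beta$. Then $\ah^\top f\ge\beta/2$ on $S\times A'$.
\end{lemma}

When $k$ exceeds $\rho/\beta$, it is cheaper to probe only the grid. Estimating all $k$ margins at every grid point would still cost a factor $\log k$ per point. Algorithm \ref{alg:game} pays for $\log k$ only once. One player moves the probes toward pairs where the current reward does badly, and the other updates the reward.

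\begin{algorithm}[!ht]
\caption{\texttt{AdaptiveIRL}}\label{alg:game}
\begin{algorithmic}
\STATE \textbf{Input:} Integers $k,n,G$ and $\delta\in(0,1)$.
\STATE 1. Put $X=S_G\times A'$, $N=|X|$, $\kappa=\log\frac{N+1}{\delta}$, $\eta=\sqrt{\frac{\kappa}{Nn}}$ and $\eta'=\frac1H\sqrt{\frac{\log 2k}{2n}}$. Let $p_1$ be uniform on $X$, and let $W=0\in\mathbb R^k$.
\STATE 2. For $t=1,\dots,n$:
\STATE \qquad Set $\alpha_{t,i}=\sinh(\eta'W_i)/\sum_{j\le k}\cosh(\eta'W_j)$ for $i\le k$.
\STATE \qquad Draw $x_t\sim p_t$, take a probe $Y_t$ at $x_t$, and add $Y_t$ to $W$.
\STATE \qquad Set $y_t=\frac12+\alpha_t^\top Y_t/(4H)$ and $\widehat y_t(x)=y_t\one[x=x_t]/(p_t(x)+\eta)$.
\STATE \qquad Set $p_{t+1}(x)\propto p_t(x)\exp(-\eta\,\widehat y_t(x))$.
\STATE \textbf{Output:} $\widehat R=\sum_{i\le k}\ah_i\phi_i$, where $\ah=\frac1n\sum_t\alpha_t$.
\end{algorithmic}
\end{algorithm}

Apart from its probe, each round takes $\Ocal(k+N)$ operations.

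\begin{lemma}[cf.\ \cite{hjz,zhang}]\label{lem:game}
Fix $\alpha^*\in\mathbb R^k$ with $\|\alpha^*\|_1\le1$. If $n\ge N\kappa$, then with probability at least $1-\delta$,
\[
\min_{x\in X}\ah^\top f(x)\ \ge\ \min_{x\in X}\alpha^{*\top}f(x)-24H\sqrt{\frac{N\kappa+\log2k}{n}} .
\]
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. Suppose that the problem is $\beta$-separable and $\eps_k\le\beta/(32H)$. In each case below, the algorithm returns with probability at least $1-\delta$ a reward with $\|\ah\|_1\le1$ and margin at least $\beta/2$ on all of $S\times A'$. Its parameters depend only on $\gamma,\beta,\rho,k,|A|,\delta$, and the implied constants are absolute.
\begin{enumerate}
\item[(a)] If the problem is $\rho$-Lipschitz and $G=\lceil8\rho/\beta\rceil$, then Algorithm \ref{alg:game} needs
\[
\Ocal\Big(\frac{H^3}{\beta^2}\Big(|A|G\log\frac{|A|G}{\delta}+\log k\Big)\Big)\ \text{ samples.}
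\]
\item[(b)] If in addition $\eps_k\le\beta/(32\Lambda)$, then Algorithm \ref{alg:lp} needs
\[
\Ocal\Big(\frac{H^3|A|k}{\beta^2}\Big(\log\frac{|A|k}{\delta}+\min\{k,\log G\}\Big)\Big)\ \text{ samples.}
\]
\item[(c)] If the basis is trigonometric and $\eps_k\le\beta/(32\Lambda)$, then, with no Lipschitz assumption, Algorithm \ref{alg:lp} needs
\[
\Ocal\Big(\frac{H^3|A|k}{\beta^2}\log\frac{|A|k}{\delta}\Big)\ \text{ samples.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:old}
If the basis contains a constant function, then the hypotheses \eqref{eq:old} imply $H<2$ and both truncation hypotheses of Theorem \ref{thm:main}.
\end{remark}

Indeed, $P_a$ fixes constants, so $\Delta\ge1$ and $\gamma<1/2$. Lemma \ref{lem:trunc}(c) then gives $\max\{H,\Lambda\}\le1/(1-\gamma\Delta)$. Since $(\frac12-x)^2\le(1-x)/4$ on $[0,\frac12]$, condition (iii) gives $\eps_k\le\beta(1-\gamma\Delta)/32$, as required.

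Theorem \ref{thm:main} itself does not restrict $\gamma\|\Z^{(a)}\|_\infty$. By Lemma \ref{lem:trunc}(c), both truncation hypotheses hold as soon as $\eps_k\le\beta/(96H\sqrt k)$. In particular, they hold for every discount factor when the $k\times k$ representation is exact.

\section{Lower bounds}

The hard problems below satisfy \eqref{eq:old} for every $\gamma<1/2$, with the smallest possible $\Delta$ and no truncation error.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $k\ge64$, $\beta\le1/60$, $\rho\ge608\beta$ and $\delta\le1/20$. Put $\mu=\min\{k,\rho/\beta\}$ and $\bar\mu=\min\{\mu,1/\beta\}$. Consider the $\beta$-separable problems over the trigonometric basis that satisfy (i), $\|\Z^{(a)}\|_\infty=1$ and $\eps_k=0$. For an absolute constant $c_0>0$, their sample complexity is at least
\[
\frac{c_0}{\beta^2}\Big(|A|\mu\log\frac{\bar\mu}{\delta}+\log k\Big).
\]
Non-adaptive algorithms also need at least $c_0\beta^{-2}|A|\mu\log k$ samples.
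\end{theorem}

For the first term, we split $S$ into regions. In each region, known constraints confine one coefficient of the reward to a narrow interval around zero. A bump of height $\Ocal(\beta)$, which may or may not be present, then dictates the sign of that coefficient. For the second term, the sign of one known coefficient is dictated by a perturbation at an unknown frequency.

\begin{corollary}\label{cor:minimax}
Take $k,\beta,\rho,\delta$ as in Theorem \ref{thm:lower}, and let $1\le\Delta<1/(2\gamma)$ and $c<\beta/\rho$. If $|A|(1+\rho)$ is bounded by a fixed power of $\bar\mu/\delta$, then the $\beta$-separable problems over the trigonometric basis that satisfy \eqref{eq:old} have sample complexity
\[
\Theta\Big(\frac1{\beta^2}\Big(|A|\mu\log\frac{|A|\mu}{\delta}+\log k\Big)\Big).
\]
Without that restriction, this expression is still an upper bound, and it is tight up to a factor $\Ocal(\log(|A|(1+\rho)))$.
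\end{corollary}

This follows from Theorem \ref{thm:main}(a,c), Remark \ref{rem:old}, Theorem \ref{thm:lower} and the inequality $\mu\le(1+\rho)\bar\mu$.

\section{Fourier instantiation}\label{sec:fourier}

We now replace the conditions on matrices by smoothness. Call a problem \emph{$(r,L)$-smooth} if each $P_a$ extends to a function that is $2$-periodic in both variables and has continuous derivatives with
\[
|\partial_{s'}^p\partial_s^qP_a(s'|s)|\le L\qquad\text{for }0\le p,q\le r,\ (p,q)\ne(0,0).
\]

\begin{theorem}\label{thm:fourier}
Fix an integer $r\ge1$, and fix $L>0$, $\gamma\in(0,1)$ and $|A|\ge2$. For $\delta\le1/20$ and all sufficiently small $\beta$, the $(r,L)$-smooth problems that are $\beta$-separable over the trigonometric basis have sample complexity
\[
\Theta\Big(\beta^{-2-1/r}\log\frac1{\beta\delta}\Big).
\]
Algorithm \ref{alg:lp} attains this rate. It needs only the bounds on $\partial_{s'}P_a$ and $\partial_s^rP_a$.
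\end{theorem}

For $r=3$ the rate is $\beta^{-7/3}\log\frac1{\beta\delta}$, compared with $\beta^{-3}\log\frac1{\beta\delta}$ in \cite[Corollary 12]{dbh}. That corollary states a bound on $\partial_{s'}^3\partial_s^3P_a$ alone. Its proof, however, uses periodicity and the decay $|\Z^{(a)}_{ij}|=\Ocal(i^{-3}j^{-3})$ of all entries. The mixed derivative does not control the column $j=1$, which is why our definition includes the lower-order derivatives.

\section{IRL in $d$ dimensions}

Let $S=[-1,1]^d$, and measure Lipschitz constants in the maximum norm. Use products of trigonometric basis functions, ordered by their largest frequency. The first $k=(2D+1)^d$ of them are those with all frequencies at most $D$. Dexter et al.\ argued informally that exponential growth in $d$ should be unavoidable without further structure. The next theorem identifies the exponent.

\begin{theorem}\label{thm:dim}
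Fix $d$ and $\gamma$. Let $k=(2D+1)^d$, $\rho/\beta$ and $1/\beta$ be sufficiently large in terms of $d$, and let $\delta\le1/20$. Put $\mu_d=\min\{k,(\rho/\beta)^d\}$. The $\beta$-separable, $\rho$-Lipschitz problems with $\eps_k\le\beta/(32\max\{H,\Lambda\})$ have sample complexity
\[
\Ocal\Big(\frac1{\beta^2}\Big(|A|\mu_d\log\frac{|A|\mu_d}{\delta}+\log k\Big)\Big)
\quad\text{and}\quad
\Omega\Big(\frac1{\beta^2}\Big(|A|\mu_d\log\frac{\min\{\mu_d,1/\beta\}}{\delta}+\log k\Big)\Big).
\]
\end{theorem}

For fixed $\rho$ and $|A|$, the rate is therefore $\beta^{-d-2}$ up to logarithms once $k\ge(\rho/\beta)^d$.

\section{Discussion}

Under the hypotheses of \cite{dbh}, the cost of IRL is governed by $\min\{k,\rho/\beta\}$, which counts the places where a change of size $\beta$ in the dynamics can hide. The number of available reward features adds only $\beta^{-2}\log k$ samples, provided that sampling is adaptive.

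Three questions remain open. First, we have not shown that the factor $H^3$ is optimal as $\gamma\to1$, a regime outside the earlier theorem. Second, a logarithmic gap remains when $|A|$ or $\rho$ is superpolynomial in $\bar\mu/\delta$. Third, our lower bounds use the trigonometric basis, and we do not know whether other bases need the extra term in Theorem \ref{thm:main}(b).

\appendix

\section{Proofs of lemmas and theorems}

\subsection{Proof of Lemma \ref{lem:trunc}}

(a) Write
\[
f_i=(P_{a_1}-P_a)\phi_i+\gamma(P_{a_1}-P_a)\sum_{t\ge0}\gamma^tP_{a_1}^t(P_{a_1}\phi_i).
\]
This is at most $2\eps+2\gamma H\eps=2H\eps$ in absolute value. For $i>k$ we have $\|P_a\phi_i\|_\infty\le\sum_j|\Z^{(a)}_{ij}|\le\eps_k$.

(b) Setting the first $k$ columns of $\T-\Z^{(a)}$ to zero leaves a matrix of norm at most $2\eps_k$. Multiplying on the left by $\sum_t\gamma^t\T^t$ gives $\sum_{j>k}|\F^{(a)}_{ij}|\le2\Lambda\eps_k$. Now use $|\phi_j|\le1$.

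(c) The first claim is a geometric series. For the second, row $i$ of $\T^t$ lists the coefficients of $P_{a_1}^t\phi_i$, a function bounded by $1$. By the Bessel and Cauchy--Schwarz inequalities, its first $k$ entries have absolute sum at most $\sqrt{2k}$. Since $\T^t=\T^{t-1}\T$, its other entries have absolute sum at most $\eps_k\|\T^{t-1}\|_\infty$. Induction gives $\|\T^t\|_\infty\le2\sqrt{2k}\le3\sqrt k$. \qed

\subsection{Proof of Lemma \ref{lem:probe}}

Given $\tau=t$, the mean of $Y_i$ is $H\big((P_{a_1}-P_a)P_{a_1}^t\phi_i\big)(s)$. Averaging over $\tau$ gives $f_i(s,a)$. The bound on $|Y_i|$ follows from $|\phi_i|\le1$.

A probe uses $2(\tau+1)$ samples, and $\tau+1$ is the waiting time for a success of probability $1/H$. A sum of $n$ such times exceeds $\lceil2Hn\rceil$ only if a binomial variable of mean at least $2n$ is less than $n$. By the Chernoff bound, this has probability at most $e^{-n/4}$. Finally, $2\lceil2Hn\rceil\le6Hn$. \qed

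\subsection{Proof of Theorem \ref{thm:est}}

Fix $i$, $a$ and $u\in[-1,1]^\ell$. Put $e_j=\lambda_j(\widehat\F^{(a)}_{ij}-\F^{(a)}_{ij})$. Then $e^\top u$ is the centered average of the independent variables
\[
V_t=2Y_{t,i}\sum_{j\le\ell}\lambda_ju_j\phi_j(s_t).
\]
They satisfy $|V_t|\le4H\ell$. By orthonormality, $\E V_t^2\le16H^2\cdot\frac12\sum_j\lambda_j^2u_j^2\le8H^2\ell$. Bernstein's concentration inequality and $\eps\le H$ give
\[
\Pr\big(|e^\top u|>\eps/2\big)\le2\exp\Big(-\frac{n\eps^2/4}{16H^2\ell+8H\ell\eps/3}\Big)\le2\exp\Big(-\frac{n\eps^2}{88H^2\ell}\Big).
\]
We take a union bound over $i$, $a$ and a set of $U$ vectors $u$. If $U=G$, use the vectors $(\phi_j(s))_{j\le\ell}$ with $s\in S_G$. If $U=2^\ell$, use $\{\pm1\}^\ell$. This bounds $\|e\|_1$, and hence the error at every state.

For the trigonometric basis, use the vectors $(\phi_j(s))_{j\le\ell}$ with $s\in S_{4\ell}$. The error $g=\sum_je_j\phi_j$ has degree at most $\ell/2$. By \eqref{eq:bern}, $\|g\|_\infty\le\eps/2+\frac\pi8\|g\|_\infty$, so $\|g\|_\infty\le\eps$. \qed

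\subsection{Proof of Lemma \ref{lem:lp}}

Let $\alpha^*$ consist of the first $k$ entries of $\bar\alpha$. By (R),
\begin{equation}\label{eq:star}
\|\alpha^*\|_1\le1,\qquad \alpha^{*\top}f\ge15\beta/16\ \text{ on }S\times A'.
\end{equation}
Hence $\alpha^{*\top}\widehat f\ge13\beta/16$ on the grid. By optimality the same holds for $\ah$, so $\ah^\top\widetilde f\ge12\beta/16$ on the grid.

In the Lipschitz case, (C) gives $\ah^\top f\ge11\beta/16$ on the grid. Moving to an arbitrary state loses at most $\rho/G\le\beta/8$.

In the trigonometric case, $\ah^\top\widetilde f(\cdot,a)$ has degree at most $\ell/2$ and is bounded by $2H+\beta/16\le3H$. By \eqref{eq:bern} it is $5\ell H$-Lipschitz, so it is at least $10\beta/16$ everywhere. Now apply (C).

In both cases $\ah^\top f\ge9\beta/16$ on $S\times A'$. \qed

\subsection{Proof of Lemma \ref{lem:game}}

Let $\E_t$ denote expectation given the first $t-1$ rounds. Put $\bar y_t(x)=\frac12+\alpha_t^\top f(x)/(4H)$ and $z_t=\widehat y_t(x_t)=\sum_x\widehat y_t(x)$. Since $\|\alpha_t\|_1\le1$, both $y_t$ and $\bar y_t(x)$ lie in $[0,1]$.

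\emph{Concentration.} Let $v=\eta y_t\one[x=x_t]/p_t(x)$. Since $y_t\le1$, we have $\eta\widehat y_t(x)\le v/(1+v)\le\log(1+v)$. Therefore
\[
\E_te^{\eta\widehat y_t(x)}\le1+\eta\bar y_t(x)\le e^{\eta\bar y_t(x)}.
\]
By Markov's inequality and a union bound, with probability at least $1-Ne^{-\kappa}$,
\begin{equation}\label{eq:ix}
\sum_t\widehat y_t(x)\le\sum_t\bar y_t(x)+\kappa/\eta\qquad\text{for all }x\in X .
\end{equation}
Summing over $x$ gives $\sum_tz_t\le Nn+N\kappa/\eta$.

\emph{The sampling player.} Apply $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, to the normalizing constants of the update of $p_t$. This gives the usual exponential-weights inequality: for every $x$,
\[
\sum_tp_t(x_t)z_t\le\sum_t\widehat y_t(x)+\frac{\log N}{\eta}+\frac\eta2\sum_tp_t(x_t)z_t^2 .
\]
Here $p_t(x_t)z_t=y_t-\eta z_t\le1$. Using \eqref{eq:ix}, $\log N\le\kappa$ and $n\ge N\kappa$, we get
\[
\sum_ty_t-\sum_t\bar y_t(x)\le\frac{2\kappa}\eta+\frac{3\eta}2\sum_tz_t\le\frac{2\kappa}{\eta}+\frac32\eta Nn+\frac32N\kappa\le5\sqrt{Nn\kappa}.
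\]
Equivalently, for every $x\in X$,
\begin{equation}\label{eq:up}
\frac1n\sum_t\alpha_t^\top Y_t\le\ah^\top f(x)+20H\sqrt{N\kappa/n}.
\end{equation}

\emph{The reward player.} The vector $\alpha_t$ is the mean of exponential weights with rate $\eta'$ on the $2k$ signed unit vectors. Their gains lie in an interval of length $4H$. By \cite[Theorem 2.2]{cbl}, the regret is at most $\log(2k)/\eta'+\eta'n(4H)^2/8=2H\sqrt{2n\log2k}$. The best signed unit vector gains at least $\sum_t\alpha^{*\top}Y_t$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\kappa}$ this sum is at least $n\min_{x\in X}\alpha^{*\top}f(x)-2H\sqrt{2n\kappa}$. On that event,
\[
\frac1n\sum_t\alpha_t^\top Y_t\ge\min_{x\in X}\alpha^{*\top}f(x)-3H\frac{\sqrt\kappa+\sqrt{\log2k}}{\sqrt n}.
\]
Combine this with \eqref{eq:up}, and use $23\sqrt{N\kappa}+3\sqrt{\log2k}\le24\sqrt{N\kappa+\log2k}$. The total failure probability is at most $(N+1)e^{-\kappa}=\delta$. \qed

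\subsection{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:trunc}(a) gives (R), and hence \eqref{eq:star}. We run each algorithm with confidence parameter $\delta/2$.

For (a), take $n=\lceil10^4H^2\beta^{-2}(N\kappa+\log2k)\rceil$. This is at least $N\kappa$ because $\beta\le2H$. By Lemma \ref{lem:game}, the margin on the grid is at least $15\beta/16-\beta/4$. Leaving the grid loses at most $\beta/8$, so the margin is at least $9\beta/16$ everywhere.

For (b) and (c), take $\ell=k$ and $\lambda_j=1$. Since $\eps_k\le1/16$, Lemma \ref{lem:trunc}(c) shows that $\Lambda<\infty$. Lemma \ref{lem:trunc}(b) then gives (C). Take $G=\lceil8\rho/\beta\rceil$ in (b) and $G=\lceil40kH/\beta\rceil$ in (c). Choose the least $n$ allowed by Theorem \ref{thm:est} with $\eps=\beta/16$, and apply Lemma \ref{lem:lp}. The number of probes is $|A'|n$.

In each case the total number $n'$ of probes is at least $4\log(2/\delta)$. Stop the algorithm if it asks for more than $6Hn'$ samples. By Lemma \ref{lem:probe}, this adds at most $\delta/2$ to the failure probability, and it gives the stated bounds. \qed

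\subsection{Additional lemmas}\label{app:families}

We construct two families of problems over the trigonometric basis. Both have the form
\begin{equation}\label{eq:form}
P_{a_1}(s'|s)=\tfrac12,\qquad P_a(s'|s)=\tfrac12-\sum_jg_j(s,a)\psi_j(s')\quad(a\in A').
\end{equation}
Here the $\psi_j$ are finitely many distinct non-constant basis functions, and the $g_j(\cdot,a)$ are trigonometric polynomials with $\sum_j|g_j|\le1/4$. All densities are then at least $1/4$. Since $P_{a_1}R$ is constant and $P_{a_1}-P_a$ annihilates constants, every bounded reward satisfies
\begin{equation}\label{eq:margin}
\Gamma_R(s,a)=\sum_jR_j\,g_j(s,a),\qquad R_j=\int R\,\psi_j ,
\end{equation}
whatever the discount factor. In particular, the nonzero functions $f_i$ are among the $g_j$.

The first row of each $\Z^{(a)}$ is $(1,0,0,\dots)$. Its other nonzero rows list the coefficients of the functions $-g_j(\cdot,a)$. Let $\|g\|_W$ be the sum of the moduli of the complex Fourier coefficients of $g$. This norm is submultiplicative, and the coefficients of $g$ in our basis have absolute sum at most $\sqrt2\|g\|_W$. Hence $\|\Z^{(a)}\|_\infty=1$ whenever all $\|g_j(\cdot,a)\|_W\le1/2$.

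For an integer $M\ge1$ and $l=1,\dots,M$, define the nodes and Fej\'er bumps of order $M$ by
\[
t_l=-1+\frac{2l}M,\qquad b_l(s)=\Big|\frac1M\sum_{p=0}^{M-1}e^{\mathrm i\pi p(s-t_l)}\Big|^2=\frac1{M^2}\sum_{p,q=0}^{M-1}\cos\big(\pi(p-q)(s-t_l)\big).
\]
Each $b_l$ is nonnegative, has degree $M-1$, and has $\|b_l\|_W=1$. Moreover,
\begin{equation}\label{eq:fejer}
\sum_lb_l=1,\qquad b_l(t_{l'})=\one[l=l'],\qquad b_l(s)\ge1-M^2(s-t_l)^2 .
\end{equation}
The two identities follow by summing roots of unity. The inequality follows from $\cos x\ge1-x^2/2$, because the average of $(p-q)^2$ is $(M^2-1)/6$.

\paragraph{Hidden bumps.}
Let $m,K\ge1$ be integers with $m\beta\le1/40$, and put $M=16mK$. Let $b_l$ and $t_l$ have order $M$. Label the bumps of order $2m$ as $w_{j,\sigma}$, where $j\in\{1,\dots,m\}$ and $\sigma=\pm1$, and call their nodes $t_{j,\sigma}$. Each $t_{j,\sigma}$ is also a node of order $M$.

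A \emph{candidate for $j$} is a triple $(\sigma,l,a)$ with $a\in A'$ and $t_l=t_{j,\sigma}-2q/M$ for some $q\in\{0,\dots,K-1\}$. There are $2K|A'|$ candidates for each $j$, half of each sign. Since $|t_l-t_{j,\sigma}|\le1/(8m)$, \eqref{eq:fejer} gives $w_{j,\sigma}(t_l)\ge15/16$.

A problem is specified by $\theta=(\theta_1,\dots,\theta_m)$, where $\theta_j$ is either $\emptyset$ or a candidate $(\sigma_j,l_j,a^j)$ for $j$. In \eqref{eq:form}, take $\psi_j=\phi_{j+2}$ for $0\le j\le m$, and
\begin{align*}
g_0(s,a)&=6\beta-8\beta\sum_{j:\,\theta_j\ne\emptyset}w_{j,\sigma_j}(s)\,b_{l_j}(s)\,\one[a=a^j],\\
g_j(s,a)&=4m\beta\big(w_{j,+}(s)-w_{j,-}(s)\big)\qquad(1\le j\le m).
\end{align*}
The function $g_0$ takes values in $[-2\beta,6\beta]$ and has degree less than $2M$. The other $g_j$ have degree less than $2m$, and $\sum_{j\ge1}|g_j|\le4m\beta$. Thus $\sum_{j\ge0}|g_j|\le10m\beta\le1/4$. Also, $\|g_j\|_W\le14m\beta\le1/2$ for all $j\ge0$.

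\begin{lemma}\label{lem:bumps}
Every problem in this family is $\beta$-separable. If $\delta\le1/20$, the sample complexity of the family is at least $2^{-15}\beta^{-2}|A'|M\log(m/\delta)$.
\end{lemma}

\begin{proof}
\emph{Separability.} Set $\sigma_j=1$ when $\theta_j=\emptyset$. The reward $\frac12\psi_0+\frac1{2m}\sum_{j\ge1}\sigma_j\psi_j$ has coefficient norm $1$. Since $b_l\le1$, its margin is at least
\[
3\beta-4\beta\sum_jw_{j,\sigma_j}+2\beta\sum_j(w_{j,\sigma_j}-w_{j,-\sigma_j})=3\beta-2\beta\sum_{j,\sigma}w_{j,\sigma}=\beta .
\]

\emph{A correct reward reveals the signs.} Let $R$ be correct, and fix $j\ge1$ and $a\in A'$. At the nodes $t_{j,\pm}$, \eqref{eq:margin} gives
\[
g_0(t_{j,+},a)R_0+4m\beta R_j>0,\qquad g_0(t_{j,-},a)R_0-4m\beta R_j>0 .
\]
One of these values of $g_0$ equals $6\beta$, and the other is at least $-2\beta$. Adding the inequalities shows that $R_0>0$. They then give $4m\beta|R_j|<6\beta R_0$, and this holds for every $j\ge1$.

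Now suppose that $\theta_j=(\sigma,l,a)$, and evaluate at $(t_l,a)$. There
\[
g_0\le6\beta-\tfrac{15}2\beta=-\tfrac32\beta,\qquad
\sum_{j'\ne0,j}|R_{j'}g_{j'}|\le6\beta R_0\sum_{j'\ne j}(w_{j',+}+w_{j',-})\le\tfrac38\beta R_0 .
\]
A positive margin therefore forces $R_jg_j(t_l,a)>0$. Since $g_j(t_l,a)$ has sign $\sigma$, so does $R_j$.

\emph{Information bound.} Consider a successful algorithm with at most $n$ samples. Let $\widehat\sigma_j$ be the sign of $R_j$ for its output, with $\operatorname{sign}(0)=1$. Say that $j$ \emph{fails} if $\theta_j\ne\emptyset$ and $\widehat\sigma_j\ne\sigma_j$. On every problem, the probability that some index fails is at most $\delta$.

Independently for each $j$, draw a uniform candidate $\xi_j$ and a fair bit $B_j$. Set $\theta_j=\xi_j$ if $B_j=1$, and $\theta_j=\emptyset$ otherwise. Let $E_j$ be the event that $\widehat\sigma_j$ differs from the sign of $\xi_j$ and no other index fails. Put $p_j=\Pr(E_j\mid B_j=0)$ and $q_j=\Pr(E_j\mid B_j=1)$.

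On $E_j\cap\{B_j=1\}$, the index $j$ is the only one that fails. These events are disjoint, so $\sum_jq_j\le2\delta$. Given $B_j=0$, the candidate $\xi_j$ is independent of the problem and of the run. Hence $p_j\ge(1-\delta)/2$.

Changing $\theta_j$ from $\emptyset$ to $(\sigma,l,a)$ affects only action $a$, whose density changes by $8\beta w_{j,\sigma}(s)b_l(s)\psi_0(s')$. Densities are at least $1/4$, and the KL divergence is at most the $\chi^2$ divergence. One query at $(s,a)$ therefore contributes at most $256\beta^2w_{j,\sigma}(s)b_l(s)$ to the KL divergence.

Let $n_j=\sum_t(w_{j,+}+w_{j,-})(s_t)$, where $s_t$ ranges over the queried states. Then $\sum_jn_j\le n$. Let $D_j$ be the KL divergence of the joint law of $\xi_j$, $(\theta_{j'})_{j'\ne j}$ and the run given $B_j=0$, relative to their law given $B_j=1$. Apply the chain rule, average over the independent $\xi_j$, and use $\sum_lb_l=1$:
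\[
D_j\le\frac{256\beta^2}{2K|A'|}\,\E[n_j\mid B_j=0]\le\frac{256\beta^2}{K|A'|}\,\E n_j .
\]
Let $\bar p$ and $\bar q$ be the averages of the $p_j$ and the $q_j$, and let $\mathrm{kl}$ be the binary KL divergence. Data processing and joint convexity give
\[
\frac{4096\beta^2n}{M|A'|}\ge\frac1m\sum_jD_j\ge\mathrm{kl}(\bar p,\bar q)\ge\bar p\log\frac1{\bar q}-\log2\ge\frac{19}{40}\log\frac m{2\delta}-\log2\ge\frac18\log\frac m\delta .
\]
The last step uses $m/\delta\ge20$.
\end{proof}

\paragraph{A hidden frequency.}
Let $k\ge64$, $\beta\le1/60$, $J=\lfloor(k-1)/2\rfloor$ and $J'=\lfloor(J-1)/2\rfloor$. Then $J'\ge k/5$. Take bumps of even order $M$, an index $p\le M/2$ and an action $a^\circ\in A'$. Define
\[
u(s,a)=(b_{2p-1}+b_{2p})(s)\,\one[a=a^\circ],\qquad v(s,a)=(b_{2p-1}-b_{2p})(s)\,\one[a=a^\circ].
\]
For $\sigma=\pm1$, $1\le\nu\le J'$ and $a\in A'$, put
\begin{align*}
P^0_a(s'|s)&=\tfrac12-3\beta(1-u)\sin(J\pi s')-6\beta v\cos(J\pi s'),\\
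P^{\sigma,\nu}_a(s'|s)&=P^0_a(s'|s)-h_\sigma\cos(\nu\pi s'),\qquad h_\sigma=3\beta(u-2\sigma v).
\end{align*}
Action $a_1$ has the uniform density. These problems have the form \eqref{eq:form}. The three coefficient functions have absolute sum at most $15\beta\le1/4$. Each has degree less than $M$, supremum at most $9\beta$, and $W$-norm at most $12\beta$.

\begin{lemma}\label{lem:freq}
Every problem $P^{\sigma,\nu}$ is $\beta$-separable. Fix $p$ and $a^\circ$. Suppose that an algorithm with a finite sample budget errs with probability at most $1/18$ on each $P^{\sigma,\nu}$, and that its queries always satisfy $\sum_tu(s_t,a_t)\le B$. Then $B\ge\log k/(648\beta^2)$.
\end{lemma}

\begin{proof}
The reward $\frac13(\sin J\pi s+\sigma\cos J\pi s+\cos\nu\pi s)$ has margin $\beta(1-u)+2\beta\sigma v+\beta(u-2\sigma v)=\beta$.

Let $R$ be correct, and let $x$ and $y$ be its inner products with $\cos J\pi s$ and $\cos\nu\pi s$. At the nodes $t_{2p-1},t_{2p}$ with action $a^\circ$, we have $u=1$ and $v=\pm1$. The margins there are $6\beta vx+3\beta(1-2\sigma v)y$. Adding them gives $y>0$. The one with $v=\sigma$ then gives $2\sigma x>y>0$. So $\sigma$ is the sign of $x$, which can be computed without knowing $\nu$.

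Let $\mathbb P_\sigma$ be the law of the run when $\nu$ is uniform. The previous paragraph shows that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge8/9$.

Let $\mathbb P_0$ be the law of the run under $P^0$. For fixed $\sigma$, the likelihood ratio of $P^{\sigma,\nu}$ is
\[
\mathcal L_\nu=\prod_t\Big(1-\frac{h_\sigma(s_t,a_t)\cos(\nu\pi s'_t)}{P^0_{a_t}(s'_t|s_t)}\Big).
\]
Under $\mathbb P_0$, given the past and the current query, the $t$-th factor of $\mathcal L_\nu\mathcal L_{\nu'}$ has mean
\[
1+h_\sigma(s_t,a_t)^2\int\frac{\cos(\nu\pi s')\cos(\nu'\pi s')}{P^0_{a_t}(s'|s_t)}\,ds' .
\]
The function $1/P^0_{a_t}(\cdot|s_t)$ has period $2/J$, so all its frequencies are multiples of $J$. If $\nu\ne\nu'$, the numerator has frequencies $|\nu\pm\nu'|\in[1,J-1]$. The integral then vanishes, and $\E_0\mathcal L_\nu\mathcal L_{\nu'}=1$. If $\nu=\nu'$, the mean is at most $1+4(9\beta u)^2\le e^{324\beta^2u}$, so $\E_0\mathcal L_\nu^2\le e^{324\beta^2B}$.

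Thus $\chi^2(\mathbb P_\sigma\|\mathbb P_0)\le e^{324\beta^2B}/J'$. The bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality give $e^{324\beta^2B}\ge(8/9)^2k/5\ge\sqrt k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $M_0=\min\{k/4,\rho/(38\beta)\}$. Then $M_0\ge16$ and $M_0\ge\mu/38$. Both families have $\|\Z^{(a)}\|_\infty=1$ by the $W$-norm bounds above.

\emph{Hidden bumps.} Take
\[
m=\Big\lfloor\min\Big\{\frac{\sqrt{M_0}}4,\frac1{40\beta}\Big\}\Big\rfloor\ge1,\qquad K=\Big\lfloor\frac{M_0}{16m}\Big\rfloor\ge m .
\]
Then $M_0/2\le M\le M_0$ and $m^2\le M$. Every basis function that occurs has index less than $4M\le k$, so $\eps_k=0$. By \eqref{eq:bern}, $|g_0'|\le12\pi M\beta<\rho$, and $|g_j'|\le8\pi m^2\beta<\rho$ for $j\ge1$. The family therefore lies in the class.

Since $m\ge1$, $m=\Omega(\sqrt{\bar\mu})$ and $\delta\le1/20$, we have $\log(m/\delta)=\Omega(\log(\bar\mu/\delta))$. Lemma \ref{lem:bumps} gives $n=\Omega(\beta^{-2}|A|\mu\log(\bar\mu/\delta))$.

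\emph{Hidden frequency.} Let $M$ be the largest even integer not exceeding $M_0$. Again $\eps_k=0$, and the coefficient functions have derivatives at most $9\pi M\beta<\rho$. Lemma \ref{lem:freq} with $B=n$ gives $n\ge\log k/(648\beta^2)$. Averaging the two bounds proves the first claim.

\emph{Non-adaptive algorithms.} The functions $u$ for the $M|A'|/2$ choices of $(p,a^\circ)$ sum to at most $1$. The law of the queries does not depend on the problem, so some choice has $\E\sum_tu(s_t,a_t)\le2n/(M|A'|)$. By Markov's inequality, this sum is at most $B=20n/(M|A'|)$ with probability at least $9/10$. Conditioning the queries on that event gives an algorithm with error at most $10\delta/9\le1/18$. Lemma \ref{lem:freq} now gives $n=\Omega(\beta^{-2}|A|\mu\log k)$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}

\emph{Upper bound.} Lemmas \ref{lem:trunc}(a,b), \ref{lem:probe} and \ref{lem:game} do not use the dimension. The proof of Lemma \ref{lem:trunc}(c), with $\sqrt{2^dk}$ in place of $\sqrt{2k}$, shows that $\Lambda<\infty$. Running Algorithm \ref{alg:game} on the product grid $S_G^d$ with $G=\lceil8\rho/\beta\rceil$ gives the bound with $(\rho/\beta)^d$ in place of $\mu_d$.

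For the bound with $k$, replace the factor $2$ in Algorithm \ref{alg:est} by $2^d$. In the proof of Theorem \ref{thm:est}, we then have $|V_t|\le2^{d+1}Hk$ and $\E V_t^2\le2^{d+2}H^2k$. By \eqref{eq:bern}, a trigonometric polynomial $g$ of degree at most $D$ in each variable is $\pi dD\|g\|_\infty$-Lipschitz. Its supremum is therefore at most twice the maximum of $|g|$ on $S_{8dD}^d$, a set of $\Ocal(k)$ points. So the trigonometric case of Theorem \ref{thm:est} holds with constants depending on $d$. Lemma \ref{lem:lp} holds on $S_G^d$ with $G=\lceil80dDH/\beta\rceil$. We conclude as in Theorem \ref{thm:main}(c).

\emph{Lower bound.} Let $\beta_d=2^{(d-1)/2}\beta$. Draw the first coordinate of the next state from the hidden-bump construction with $\beta_d$ in place of $\beta$. Draw the other coordinates independently and uniformly. Let $w_{j,\sigma}$ depend on the first coordinate of $s$. Replace $b_l$ by a product of $d$ bumps of order $M$, one in each coordinate. In a candidate, the index of the first bump is restricted as before, and the other indices are free.

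The basis function $2^{-(d-1)/2}\psi_j(s_1)$ has margin $2^{-(d-1)/2}g_j$, so these problems are $\beta$-separable. Equation \eqref{eq:margin} holds with $R$ replaced by its average over the last $d-1$ coordinates. The product bumps are nonnegative, sum to one, and equal one at their own nodes. The proof of Lemma \ref{lem:bumps} therefore applies with $2KM^{d-1}|A'|$ candidates for each $j$. It gives $n=\Omega(\beta^{-2}|A|M^d\log(m/\delta))$.

Choose $m$ and $K$ as in the proof of Theorem \ref{thm:lower}, using $M_0=\min\{D/2,\rho/(38d\beta)\}$ and the cap $1/(40\beta_d)$ on $m$. Then $\eps_k=0$, the problems are $\rho$-Lipschitz by \eqref{eq:bern}, and $M^d=\Omega(\mu_d)$. Also, $m$ is at least a constant times a fixed positive power of $\min\{\mu_d,1/\beta\}$. This proves the first term.

For the second term, apply Lemma \ref{lem:freq} in the first coordinate, with $M=2$, margin $\beta_d$, and $2D+1=k^{1/d}$ in place of $k$. \qed

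\section{Fourier instantiation}

\subsection{Proof of the upper bound in Theorem \ref{thm:fourier}}

Take $k=\lceil41LH/\beta\rceil$. For $i>k$, integration by parts in $s'$ gives
\[
\|P_a\phi_i\|_\infty\le\frac{2L}{\pi\lfloor i/2\rfloor}\le\frac{4L}{\pi k}\le\frac\beta{32H}.
\]
So (R) holds by Lemma \ref{lem:trunc}(a).

Next, $f_i(s,a)=\int(P_{a_1}-P_a)(s'|s)V_i(s')\,ds'$, where $V_i=\sum_t\gamma^tP_{a_1}^t\phi_i$ is bounded by $H$. Hence $f_i(\cdot,a)$ is periodic and has a continuous $r$-th derivative bounded by $4LH$.

For an integer $D\ge1$, take $\ell=4D-1$ and $\lambda_j=\min\{1,2-\lfloor j/2\rfloor/D\}$. Then $\widetilde f_i(\cdot,a)$ is the de la Vall\'ee Poussin mean of $f_i(\cdot,a)$. We use two classical facts \cite[Chapter III, \S13]{zygmund}. First, the uniform error of this mean is at most four times the error of best approximation by trigonometric polynomials of degree $D$. Second, by Jackson's theorem, the latter error is at most $C_rD^{-r}\|g^{(r)}\|_\infty$ for a periodic $C^r$ function $g$. So (C) holds with $D=\lceil(256C_rLH/\beta)^{1/r}\rceil$.

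Apply the trigonometric cases of Theorem \ref{thm:est} and Lemma \ref{lem:lp}, and cap the number of samples as in the proof of Theorem \ref{thm:main}. The total is
\[
\Ocal\Big(\frac{H^3|A|\ell}{\beta^2}\log\frac{k\ell|A|}{\delta}\Big)=\Ocal\Big(\beta^{-2-1/r}\log\frac1{\beta\delta}\Big),
\]
as claimed. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:fourier}}

Use the hidden-bump family of Appendix \ref{app:families} with
\[
m=\lfloor\beta^{-1/(2r+3)}\rfloor,\qquad M_0=\frac1{2\pi^2}\Big(\frac L{12\beta}\Big)^{1/r},\qquad K=\Big\lfloor\frac{M_0}{16m}\Big\rfloor .
\]
For small $\beta$, we have $m\beta\le1/40$, $K\ge1$ and $M_0/2\le M\le M_0$.

The function $\psi_0$ has frequency $1$, and the other $\psi_j$ have frequency at most $2m$. Repeated use of \eqref{eq:bern} shows that, for $0\le p,q\le r$ with $(p,q)\ne(0,0)$,
\[
|\partial_{s'}^p\partial_s^qP_a|\le6\beta(2\pi M)^r\pi^r+4m^2\beta(2\pi m)^{2r}.
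\]
The first term is at most $L/2$ by the choice of $M_0$. The second is $\Ocal(\beta^{1/(2r+3)})$. The family is therefore $(r,L)$-smooth for small $\beta$, and Lemma \ref{lem:bumps} gives
\[
n\ge2^{-15}\beta^{-2}|A'|M\log\frac m\delta=\Omega\Big(\beta^{-2-1/r}\log\frac1{\beta\delta}\Big),
\]
which matches the upper bound. \qed

\end{document}
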